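\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Rm}{R_{mon}}
\newcommand{\Rh}{\hat{R}_{mon}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\topr}{\stackrel{p}{\longrightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The monotone R\'enyi correlation]{The null distribution of the monotone R\'enyi correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
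\keywords{Maximal correlation, monotone correlation, optimal transformations, shape restrictions, triangular random matrices.}
\subjclass[2020]{62H20, 62G10, 60B20}

\begin{abstract}
In 1978, Kimeldorf and Sampson restricted the R\'enyi correlation to monotone transformations. The empirical version $\Rh$ of this coefficient is a rank statistic which needs no smoothing. Cao and Bickel found its null distribution when one of the two transformations is frozen. We find it when both are free: for independent continuous variables, $n\Rh^2/\log n$ converges in law to $e^T/T$, where $T$ is the minimum of $1$ and an exponential variable with mean $1/2$. We obtain an equally explicit law for additive monotone transformations of random vectors, which depends only on the two dimensions. We also characterize the distributions for which $\Rh$ is consistent, and compute its local power, which jumps from trivial to full at an explicit multiple of $\sqrt{\log n/n}$.
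\end{abstract}

\maketitle

\section{Introduction}

Kimeldorf and Sampson \cite{KS} proposed to measure dependence by the largest correlation that can be produced by monotone transformations. For real $X,Y$ with continuous cdfs, the one-sided form of their coefficient \cite{KMS} is
\begin{equation}\label{eq:def}
\Rm(X,Y):=\sup\big\{\Cov(f(X),g(Y)):\ \Var f(X)\le 1,\ \Var\, g(Y)\le 1\big\},
\end{equation}
where $f,g$ range over the nondecreasing functions. It has the following properties.
\begin{enumerate}[label=\Alph*)]
\item $0\le \Rm\le 1$.
\item $\Rm(X,Y)=\Rm(X,-Y)=0$ exactly when $X,Y$ are independent.
\item $\Rm=1$ whenever $f(X)=g(Y)$ is nonconstant for some nondecreasing $f,g$.
\item $\Rm$ is symmetric in $X$ and $Y$.
\item $\Rm$ depends only on the copula of $(X,Y)$.
\end{enumerate}
For vectors $X=(X^1,\ldots,X^p)$ and $Y=(Y^1,\ldots,Y^q)$ we use the same definition, with $f(X)=\sum_j f_j(X^j)$, $g(Y)=\sum_k g_k(Y^k)$, and all $f_j,g_k$ nondecreasing. When $q=1$, $\Rm^2$ is the fraction of variance explained by an additive model with optimal monotone transformations. Criteria of this kind go back to Kruskal \cite{Kruskal}, and this one is the target of the monotone version of the ACE algorithm of Breiman and Friedman \cite{BF}.

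Given an i.i.d.\ sample $(X_i,Y_i)$, $1\le i\le n$, let $\Rh$ be the value of \eqref{eq:def} at the empirical distribution. Without the shape restriction we would have the correlation of R\'enyi \cite{Renyi}, whose empirical value for continuous data is always $1$. With it, we have a nontrivial rank statistic with no tuning parameter. To interpret this statistic one must know how much correlation the optimization extracts from noise, and for continuous data this appears to be unknown. We have three goals:
\begin{enumerate}
\item To determine exactly when $\Rh$ is consistent (Theorem \ref{thm:consistency}).
\item To find its limit law under independence (Theorem \ref{thm:null}).
\item To find its limit law under local alternatives (Theorem \ref{thm:local}).
\end{enumerate}
The second is our main result. For $p=q=1$ it states that
\begin{equation}\label{eq:main}
\frac{n\Rh^2}{\log n}\tod \frac{e^T}{T},\qquad T=\min(1,T_0),\quad \p(T_0>t)=e^{-2t}.
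\end{equation}
The limit has an atom of mass $e^{-2}$ at $e$, and an infinite mean. The number $e$ comes from the norm of a triangular random matrix, while $T_0$ is determined by a single observation.

\section{Relation between $\Rm$ and $C_{mon}$}

Motivated by Chatterjee's coefficient \cite{Chatterjee} and its relation to R\'enyi's, Cao and Bickel \cite{CB} introduced shape-restricted correlations. Their $C_{mon}$ is the fraction of the variance of $F_Y(Y)$ explained by isotonic regression on $X$, where $F_Y$ is the cdf of $Y$. Equivalently, $C_{mon}^{1/2}$ is the supremum in \eqref{eq:def} with $g$ frozen at a positive multiple of $F_Y$. They proved that under independence
\[ \frac{n\hat C_{mon}-\log n}{\sqrt{\log n}}\tod N(0,3). \]
Their proof writes the optimal $f$ as the slope of a convex minorant, and relates the minorant to the cycles of a random permutation. Once $g$ is free, the optimization is no longer convex and this description is lost. By \eqref{eq:main} the scale $\log n/n$ survives, but the statistic no longer concentrates.

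\begin{remark}
\begin{enumerate}
\item For contingency tables of fixed size, the computation of $\Rh$ is treated in \cite{KMS}, and Kuriki \cite{Kuriki} approximated the tail of its null limit by the tube method. For continuous data, Siburg \cite{Siburg} recently defined a monotone part of Chatterjee's correlation and proved its consistency. Like $C_{mon}$, it is given by a convex projection.
\item Several features of \eqref{eq:main} have precedents. The constant $e$ for triangular Gaussian matrices is due to Dykema and Haagerup \cite{DH}. Einmahl \cite{Einmahl} found that the supremum of the standardized multivariate empirical process has a limit which is a function of an exponential variable. The competition between a spike and a Gaussian bulk is the transition of Baik, Ben Arous and P\'ech\'e \cite{BBP}; it occurs with spikes of random size for Wigner matrices with critical tails \cite{Diaconu}.
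\item Upper bounds for Gaussian matrices restricted to cones are standard \cite{AL}, and for the orthant Montanari and Richard \cite{MR} proved a matching lower bound. We need a lower bound in the presence of a variance profile and a spike. We get it by counting critical points, in the spirit of the tube method, and then applying a theorem of Bandeira et al.\ \cite{BCSH}.
\end{enumerate}
\end{remark}

\subsection{Threshold coordinates}
Throughout, $p,q$ are fixed and all coordinates have continuous cdfs. By invariance we take each coordinate to have the logistic cdf $F(u)=1/(1+e^{-u})$. Let
\[ \ell:=\log n,\qquad \ell_0:=\ell-100\log\ell,\qquad \ell_1:=\ell+\log \ell .\]
Constants $c,C>0$ may depend on the laws of $X$ and $Y$. We abbreviate ``with probability tending to one'' to w.h.p. The standardized threshold functions
\[ \phi_x(u):=e^{x/2}\ind(u>x)-e^{-x/2}\ind(u\le x) \]
have mean zero under $F$, and $\int\phi_x\phi_{x'}\,dF=e^{-|x-x'|/2}$.

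Let $\mc X$ be the disjoint union of $p$ copies of $\R$, and write $\phi_x(X):=\phi_x(X^j)$ for $x$ in the $j$th copy. Define $\mc Y$ likewise. Conditions such as $|x|\le L$ are imposed in every copy. A \emph{weight} is a finitely supported nonnegative measure $m=(m_1,\ldots,m_p)$ on $\mc X$, or similarly on $\mc Y$. Put $f_m:=\int\phi_x\,m(dx)$. Let $\sigma(m)^2$ and $\sigma_n(m)^2$ be the population and empirical variances of $f_m$, and let
\[ \|m\|^2:=\sum_j\sigma(m_j)^2=\sum_j\iint e^{-|x-x'|/2}\,m_j(dx)\,m_j(dx').\]
For a kernel $A$ on $\mc X\times\mc Y$, write
\[ A(m,m'):=\iint A\,dm\,dm',\qquad \|A\|_*:=\sup_{\|m\|,\|m'\|\le1}|A(m,m')|.\]
Let $\Gamma(x,y)$ and $\Gamma_n(x,y)$ be the population and empirical covariances of $\phi_x(X)$ and $\phi_y(Y)$. Since monotone step functions are dense among monotone functions,
\begin{equation}\label{eq:sup}
\Rm=\sup_{\sigma(m),\sigma(m')\le1}\Gamma(m,m'),\qquad \Rh=\sup_{\sigma_n(m),\sigma_n(m')\le1}\Gamma_n(m,m').
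\end{equation}
In the second supremum we may restrict to \emph{admissible} weights, those for which each $m_j$ is supported in $[\min_iX_i^j,\max_iX_i^j)$.

A \emph{unit interval} is a set $\{\lfloor |x|\rfloor=i\}$ with a given sign in a given copy. A \emph{cell} is a product of two unit intervals. Since $e^{-|x-x'|/2}>0$, any decomposition of a weight into weights $m^{(i)}$ satisfies
\begin{equation}\label{eq:super}
\sum_i\|m^{(i)}\|^2\le\|m\|^2 .
\end{equation}
In particular $\sum_Q m(Q)^2\le e^{1/2}\|m\|^2$, the sum being over unit intervals. This gives two rules.
\begin{enumerate}[label=(N\arabic*)]
\item Restricting a kernel to a product set does not increase $\|\cdot\|_*$. If kernels $A_i$ are supported on product sets whose projections on each axis are disjoint, then $\|\sum A_i\|_*\le\max\|A_i\|_*$.
\item $\|A\|_*$ is at most $e^{1/2}$ times the operator norm of the matrix of suprema of $|A|$ over cells. That norm is at most the Hilbert--Schmidt norm of the matrix. It is also at most the largest row or column sum, which we call the \emph{Schur bound} of $A$.
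\end{enumerate}

Let $P_n$ be the empirical measure and $\G_n:=\sqrt n(P_n-P)$. Every function class below consists of linear combinations of a bounded number of indicators of rectangles, so it is a VC-subgraph class of bounded index. If $\Psi$ is an envelope of such a class, then $\E\sup_f|\G_nf|^r\le C_r\E(P_n\Psi^2)^{r/2}$ for $r\ge1$, by \cite[Theorem 2.14.1]{VW}. Hence
\begin{align}
\E\sup_f|\G_nf|^r&\le Cn^{1-r/2}\,\E\Psi^r, &&1\le r\le2,\label{eq:max1}\\
\E\sup_f|\G_nf|^{2k}&\le C_k\,\E\Psi^2\,\big(\E\Psi^2+\|\Psi\|_\infty^2/n\big)^{k-1},&&k=1,2,\ldots\label{eq:max2}
\end{align}
For $Q=[i,i+1)$ with $i\ge0$, the envelope $\Phi_Q:=\sup_{x\in Q}|\phi_x|$ satisfies
\begin{equation}\label{eq:env}
\Phi_Q(u)\le e^{(i+1)/2}\ind(u>i)+e^{-i/2},\qquad \E\Phi_Q^2\le C,
\end{equation}
and symmetrically on the negative half-line. In particular, by (N2) and \eqref{eq:max1},
\begin{equation}\label{eq:center}
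\big\|\big(\Gamma_n-P_n(\phi_x\phi_y)\big)\ind_{[-\ell_1,\ell_1]^2}\big\|_*=\big\|P_n\phi_x\,P_n\phi_y\,\ind_{[-\ell_1,\ell_1]^2}\big\|_*=O_P(\ell/n).
\end{equation}

\section{Empirical estimates of $\Rm$}

Write $U^j:=F(X^j)$ and $V^k:=F(Y^k)$. We say that $X$ has \emph{Property T} if the following two conditions hold.
\begin{enumerate}
\item \textbf{Tail independence.} For $j\ne j'$, the probability that $U^j$ and $U^{j'}$ both lie outside $[s,1-s]$ is $o(s)$ as $s\to0$.
\item \textbf{Identifiability.} If the $f_j$ are nondecreasing and square integrable, and $\sum_jf_j(X^j)$ is a.s.\ constant, then so is each $f_j(X^j)$.
\end{enumerate}
Property T is vacuous when $p=1$. It also holds when $X$ has independent coordinates, or any nonsingular Gaussian copula.

\begin{theorem}\label{thm:consistency}
Let $X$ and $Y$ each have Property T.
\begin{enumerate}
\item $\Rh\to\Rm$ in probability if and only if either $\Rm=1$, or for all $j,k$,
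\begin{equation}\label{eq:tail}
\p(U^j\le s,V^k\le s)+\p(U^j>1-s,V^k>1-s)=o(s)\quad\text{as } s\to0.
\end{equation}
\item Let $k_n\to\infty$ and $k_n/n\to0$. Require each transformation in the definition of $\Rh$ to be constant on the $k_n$ smallest, and on the $k_n$ largest, values of its argument. The resulting statistic converges to $\Rm$ in probability, whether or not \eqref{eq:tail} holds.
\end{enumerate}
\end{theorem}

For example, if $Y=X$ with probability $\eps\in(0,1)$ and $Y$ is otherwise an independent copy of $X$, then $\Rm=\eps$ and $\Rh$ is inconsistent. We first prove two lemmas, which are also needed in Section \ref{sec:null}. For $p=q=1$, call a quadrant $\mc Q$ \emph{light} if $\p((X,Y)\in\mc Q,\,|X|>t,\,|Y|>t)=o(e^{-t})$ as $t\to\infty$.

\begin{lemma}\label{lem:cov}
Let $p=q=1$. If $\ell-L_n\to\infty$, then $\|(\Gamma_n-\Gamma)\ind_{[-L_n,L_n]^2}\|_*\to0$ in probability. If $\mc Q$ is light, the same holds on $\mc Q\cap[-\ell-M,\ell+M]^2$ for each fixed $M$. Moreover, the Schur bound of $\Gamma$ on $\mc Q\setminus[-M,M]^2$ then tends to $0$ as $M\to\infty$.
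\end{lemma}
\begin{proof}
By symmetry we may work in the positive quadrant, and by \eqref{eq:center} we may replace $\Gamma_n$ by $P_n(\phi_x\phi_y)$. By \eqref{eq:env}, the sum of $\Phi_Q(u)^2$ over the unit intervals meeting $[0,L]$ is at most $C(1+e^u\wedge e^L)$. So by \eqref{eq:max1}, the expected squared Hilbert--Schmidt norm in (N2), on $[0,L]^2$, is at most
\begin{multline*}
\frac Cn\,\E(1+e^X\wedge e^L)(1+e^Y\wedge e^L)\\
\le\frac{C(L+1)}n+\frac{Ce^L}n\int_0^1\!\!\int_0^1e^L\,\p(e^X>se^L,\,e^Y>te^L)\,ds\,dt .
\end{multline*}
The integrand is at most $1/\max(s,t)$, which is integrable. If the quadrant is light, the integrand tends to $0$ as $L\to\infty$. This proves the first two claims.

The covariance $\Gamma(x,y)$ lies between its values for $Y=-X$ and $Y=X$, so $|\Gamma(x,y)|\le e^{-||x|-|y||/2}$. If the positive quadrant is light, then
\[ |\Gamma(x,y)|\le 4e^{(x+y)/2}\big(\p(X>x,Y>y)+e^{-x-y}\big)\to0 \]
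as $x,y\to\infty$ with $x-y$ bounded. These two facts give the last claim.
\end{proof}

Let $m^\circ$ denote the restriction of a weight $m$ to $[-\ell_0,\ell_0]$.

\begin{lemma}\label{lem:var}
Let $X$ have Property T.
\begin{enumerate}
\item $c\|m\|\le\sigma(m)\le\sqrt p\,\|m\|$ for all weights $m$.
\item If $\ell-L_n\to\infty$, then $\sigma_n(m)=(1+o_P(1))\sigma(m)$, uniformly over $m$ supported in $[-L_n,L_n]$.
\item $\|m\|\le O_P(1)\sigma_n(m)$ and $\sigma(m^\circ)\le(1+o_P(1))\sigma_n(m)$, uniformly over admissible $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
For two distinct coordinates of $X$, all four quadrants are light. The upper bound in (1) is Cauchy--Schwarz. If the lower bound failed, there would be a sequence with $\|m\|=1$ and $\sigma(m)\to0$. Along a subsequence each $f_{m_j}$ has a weak limit in $L^2$. The limits are centered, nondecreasing and sum to zero, so they vanish. Thus $\int e^{-|x|/2}dm_j=\E f_{m_j}\phi_0\to0$, and the mass of $m$ on each bounded set tends to $0$. By Lemma \ref{lem:cov} the covariances between different $f_{m_j}$ tend to $0$. Then $\sigma(m)\to1$, a contradiction.

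Let $F_n$ be the empirical cdf of one coordinate. For $x\le x'$ in that copy, the empirical covariance of $\phi_x$ and $\phi_{x'}$ is
\[ e^{-|x-x'|/2}\,\frac{F_n(x)}{F(x)}\,\frac{1-F_n(x')}{1-F(x')}\ \ge 0. \]
By \cite{Wellner}, both ratios are $O_P(1)$ uniformly on $\R$, their reciprocals are $O_P(1)$ uniformly on the admissible range, and they are $1+o_P(1)$ uniformly on $[-L_n,L_n]$. Together with (1) and Lemma \ref{lem:cov} for the cross terms, this gives (2).

For (3), note that $\max_i|X^j_i|\le \ell+O_P(1)$. So Lemma \ref{lem:cov} shows that each empirical cross term equals $\Cov(f_{m_j^\circ},f_{m_{j'}^\circ})+o_P(1)\|m\|^2$. Within each copy, drop the nonnegative covariance between $m^\circ$ and $m-m^\circ$. We obtain
\[ \sigma_n(m)^2\ge\sigma(m^\circ)^2+c_n\|m-m^\circ\|^2-o_P(1)\|m\|^2,\qquad 1/c_n=O_P(1). \]
Both claims in (3) follow from this and (1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
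Applying the law of large numbers to fixed weights shows that both statistics are at least $\Rm-o_P(1)$. This settles the case $\Rm=1$. The trimmed statistic w.h.p.\ uses only weights supported in $|x|\le\log(n/k_n)+1$, so (2) follows from Lemmas \ref{lem:cov} and \ref{lem:var}.

Assume \eqref{eq:tail}, and consider the part of $\Gamma_n(m,m')$ coming from outside $[-\ell_0,\ell_0]^2$, for admissible $m,m'$. The quadrants where $x,y$ have the same sign are light, so they contribute $o_P(1)\|m\|\|m'\|$. For $x\ge0>y$,
\[ \Gamma_n(x,y)\le4e^{(|x|+|y|)/2}P_n(X^j>x)P_n(Y^k\le y)\le O_P(1)e^{-(|x|+|y|)/2}, \]
and symmetrically in the remaining quadrant. Therefore
\[ \Gamma_n(m,m')\le\Gamma(m^\circ,m'^\circ)+o_P(1)\|m\|\|m'\|\le(\Rm+o_P(1))\,\sigma_n(m)\sigma_n(m'), \]
which proves consistency.

If \eqref{eq:tail} fails, then, say, $\p(U^j\le s,V^k\le s)\ge cs$ along a sequence $s\to0$. Take $n=\lfloor1/s\rfloor$. With probability at least $ncs(1-2s)^{n-1}\to ce^{-2}$, one observation of $(U^j,V^k)$ lies in $[0,s]^2$ and all the others lie in $(s,1]^2$. On this event $\Rh=1$, so consistency forces $\Rm=1$.
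\end{proof}

\section{Asymptotic behavior under independence}\label{sec:null}

Define
\[ \kappa(t):=\int_0^te^{-pu-q(t-u)}du=\frac{e^{-qt}-e^{-pt}}{p-q},\qquad t_*:=\frac{\log p-\log q}{p-q}, \]
where for $p=q$ these are read as $\kappa(t)=te^{-pt}$ and $t_*=1/p$. The function $\kappa$ increases up to $t_*$, where it attains its maximum.

\begin{theorem}\label{thm:null}
Let $X$ and $Y$ be independent, each with Property T. Let $T_0$ be exponential with rate $2pq$. Then
\[ \frac{n\Rh^2}{\log n}\tod\frac1{\kappa(\min(T_0,t_*))}. \]
\end{theorem}

The limit is not affected by the dependence within $X$ or within $Y$. Its smallest value is $(p^p/q^q)^{1/(p-q)}$, or $pe$ if $p=q$, and this value has probability $e^{-2pqt_*}$.

We deduce the theorem from a more precise statement, which identifies the observations responsible for $T_0$. For $0<t\le t_*$ and $0\le a\le1$, let
\[ \varrho(t):=\kappa'(t)/\kappa(t),\qquad w_t(a):=qa+p(1-a)+\varrho(t). \]
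Since $\kappa'=e^{-qt}-p\kappa$, we have
\begin{equation}\label{eq:w0}
w_t(0)=\frac{e^{-qt}}{\kappa(t)}=\Big(\int_0^te^{(q-p)u}du\Big)^{-1}.
\end{equation}
So $\varrho$ decreases strictly from $\infty$ to $0$ on $(0,t_*]$, and $w_t\ge1$. Substituting $u=\int_0^a 1/w_t$ gives $w_t(a)=w_t(0)e^{(q-p)u}$ and $da=w_t\,du$. Comparing with \eqref{eq:w0}, we get
\begin{equation}\label{eq:wint}
\int_0^1\frac{da}{w_t(a)}=t .
\end{equation}

To each triple $(i,j,k)$ attach the sign of $X_i^jY_i^k$ and the numbers
\[ a:=\frac{|X_i^j|}{|X_i^j|+|Y_i^k|},\qquad \zeta:=n\ell\,e^{-|X_i^j|-|Y_i^k|},\qquad\theta:=\zeta^{-1/2}. \]
Let $T_n$ be the largest $t\le t_*$ such that $\theta^2\le w_t(a)$ for all positive triples. Given $K>1$, call a triple a \emph{spike} if $\zeta<K$. Since $w_t\geq 1$, only spikes affect $T_n$.

\begin{prop}\label{prop:main}
Under the assumptions of Theorem \ref{thm:null},
\[ \sqrt{n/\ell}\,\Rh-\kappa(T_n)^{-1/2}\topr0. \]
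\end{prop}

These assumptions are in force for the rest of the section.

\begin{lemma}\label{lem:poisson}
The points $(a,\zeta)$ of the positive spikes and of the negative spikes converge jointly in law to two independent Poisson processes on $[0,1]\times(0,K)$, each with intensity $2pq\,da\,d\zeta$.
\end{lemma}
\begin{proof}
Fix $j,k$ and put $s:=\ell_1-\log\zeta$. By a change of variables, the mean measure of the points of a given sign has density
\[ 2(s/\ell)(1+e^{-as})^{-2}(1+e^{-(1-a)s})^{-2}, \]
which tends to $2$ in $L^1$. The observations are independent, so it remains to show that a given observation produces two spikes with probability $o(1/n)$.

Suppose that $(j,k)\neq(j',k')$ are both spikes, and that the second has the smaller $\zeta$. Then either $j\ne j'$ and $|X^{j'}|\ge|X^j|$, or $k\neq k'$ and $|Y^{k'}|\ge|Y^k|$. In the first case
\[ \min(|X^j|,|X^{j'}|)+|Y^k|>s_0:=\ell_1-\log K. \]
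The minimum has tail $o(e^{-x})$ and is independent of $Y^k$. So this event has probability $o(s_0e^{-s_0})=o(1/n)$. The second case is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
For $t\le t_*$, the event $T_n\ge t$ says that no positive spike has $\zeta<1/w_t(a)$. By Lemma \ref{lem:poisson} and \eqref{eq:wint}, its probability tends to $e^{-2pqt}$. Thus $T_n$ converges in law to $\min(T_0,t_*)$, and Proposition \ref{prop:main} gives the result.
\end{proof}

\begin{remark}
For $p=q=1$, the coefficient of \cite{KS} allows either direction of monotonicity, so its empirical version is $\max(\Rh(X,Y),\Rh(X,-Y))$. Applying Proposition \ref{prop:main} to both terms shows that it satisfies \eqref{eq:main} with $\p(T_0>t)=e^{-4t}$.
\end{remark}

Here is the plan for proving Proposition \ref{prop:main}. A pair of thresholds $(x,y)$ cuts off about $ne^{-|x|-|y|}$ observations. So $\sqrt n\,\Gamma_n$ is nearly Gaussian for $|x|+|y|<\ell$, and is negligible beyond that line except near the spikes. A range of thresholds of length $L$ turns out to act like a linear space of dimension $L/2$. We are thus led to a triangular Gaussian matrix of size $p\ell\times q\ell$, with a few large entries on its hypotenuse, whose norm can be computed.

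\subsection{A Gaussian approximation}
Let
\[ Z_n(x,y):=n^{-1/2}\sum_{i}\phi_x(X_i)\phi_y(Y_i),\qquad D:=\{|x|+|y|\le\ell_0\}. \]
Let $Z$ be the continuous centered Gaussian field on $\mc X\times\mc Y$ with the covariance of $Z_n$, namely $\E[\phi_x(X)\phi_{x'}(X)]\,\E[\phi_y(Y)\phi_{y'}(Y)]$. Put $\psi_x(u):=e^{x/2}\ind(u>x)$ for $x\ge0$, and $\psi_x(u):=-e^{-x/2}\ind(u\le x)$ for $x<0$. Then $|\phi_x-\psi_x|\le e^{-|x|/2}$. Define
\[ \Theta_n(x,y):=\ind(|x|+|y|>\ell_1-\log K)\,(n\ell)^{-1/2}\sum_i\psi_x(X_i)\psi_y(Y_i). \]
Only spikes contribute to $\Theta_n$. The spike $(i,j,k)$ contributes its sign times
\begin{equation}\label{eq:spike}
\theta\, e^{-|x-X_i^j|/2}\,e^{-|y-Y_i^k|/2}
\end{equation}
on a triangle with legs $\log(K/\zeta)$, which extends from $(X_i^j,Y_i^k)$ towards the origin.

\begin{lemma}\label{lem:approx}
For each $n$, the sample can be coupled with $Z$ so that
\[ \big\|\big(\ell^{-1/2}Z_n-\ell^{-1/2}Z\ind_D-\Theta_n\big)\ind_{[-\ell_1,\ell_1]^2}\big\|_*\le\Delta_n+o_P(1), \]
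where $\Delta_n\geq 0$ and $\limsup_n\E\Delta_n\le CK^{-1/4}$.
\end{lemma}
\begin{proof}
We treat three regions separately.

\emph{The region $D$.} Round $x,y$ towards zero to multiples of $\eta:=\ell^{-6}$. On each square of this grid, the resulting changes in $\phi_x\phi_y$ have an envelope with $\E\Psi^2\le C\eta$ and $\|\Psi\|_\infty^2/n\le C\ell^{-100}$. Apply \eqref{eq:max2} with $k=4$ and sum over the $O(\ell^2/\eta^2)$ squares. The largest change in $Z_n$ has eighth moment $O(\ell^2\eta^2)=O(\ell^{-10})$. The largest change in $Z$ is $O_P(\sqrt{\eta\log\ell})$.

On the grid we use Yurinskii's coupling \cite[Chapter 10]{Pollard}. It says that a sum of independent centered vectors $\xi_i\in\R^d$ can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $3\eps$ with probability at most $Cb(1+|\log b|/d)$, where $b=d\eps^{-3}\sum\E|\xi_i|^3$. Here $d=O(\ell^{14})$, and the entries of $\xi_i$ are at most $\ell^{-50}$ in absolute value, so $\sum\E|\xi_i|^3\le d^{3/2}\ell^{-50}$. With $\eps=1/\ell$ we get $b=O(\ell^{-12})$. Hence $\sup_D|Z_n-Z|=O_P(1/\ell)$, and $\|(Z_n-Z)\ind_D\|_*=O_P(1)$ by (N2).

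\emph{The strip $\ell_0<|x|+|y|\le\ell_1-\log K$.} In each quadrant of each pair of copies, group the cells by the value $i$ of $\lfloor|x|\rfloor+\lfloor|y|\rfloor$. A group has $O(\ell)$ cells, with disjoint projections. By \eqref{eq:max2} and \eqref{eq:env}, the supremum of $|Z_n|$ on each of them has fourth moment at most $C(1+e^i/n)$. By (N1), the expected norm of $Z_n$ on the strip is at most
\[ C\sum_{\ell_0-2\le i\le\ell_1-\log K}\ell^{1/4}(1+e^i/n)^{1/4}\le C\ell^{1/4}\log\ell+C\ell^{1/2}K^{-1/4}. \]
This norm, divided by $\sqrt\ell$, is $\Delta_n$.

\emph{The remaining region.} Here
\[ Z_n-\sqrt\ell\,\Theta_n=\G_n(\phi_x\phi_y-\psi_x\psi_y)-\sqrt n\,\E\psi_x\psi_y . \]
The last term is at most $\sqrt n\,e^{-(|x|+|y|)/2}$ in absolute value, and has Schur bound $O(\sqrt{K/\ell})$. On a cell, the functions in the first term have an envelope with $\E\Psi^2\le C(e^{-|x|}+e^{-|y|})$. Since $|y|\le\ell_1$, there are $O(i+1+\log K)$ cells with $\lfloor|x|\rfloor=i$, and symmetrically. By \eqref{eq:max1}, the expected squared Hilbert--Schmidt norm in (N2) is $O(1+\log K)$.
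\end{proof}

\subsection{Gaussian matrices on products of cones}
Let $\mc K$ be a polyhedral cone and $g$ a standard Gaussian vector. Let $V(\mc K)$ be the dimension of the face whose relative interior contains the projection of $g$ onto $\mc K$. The statistical dimension of $\mc K$ is
\[ \delta(\mc K):=\E\Big(\sup_{u\in\mc K,\,|u|\le1}\langle g,u\rangle\Big)^2 . \]
It is known that $\E V(\mc K)=\delta(\mc K)$ and $\Var\, V(\mc K)\le2\delta(\mc K)$ \cite{ALMT,MT}. We also use Gaussian concentration and the Sudakov--Fernique and Chevet inequalities, for which see \cite{Vershynin}.

\begin{lemma}\label{lem:faces}
Let $\mc K=\R^2\times\prod_I\mc K_I$, where $\mc K_I\subseteq\R^{n_I}$ are finitely many polyhedral cones. Let $M$ be a random symmetric matrix whose law is invariant under conjugation by $\{\mathrm{Id}\}\times\prod_IO(n_I)$. Let $V_I$ be copies of $V(\mc K_I)$, independent of each other and of $M$. Let $M_V$ be the principal submatrix which keeps the first two coordinates and $V_I$ coordinates of each block $I$. Then for all $t$,
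\[ \p\Big(\max_{u\in\mc K,\,|u|=1}u^TMu<t\Big)\le2\,\p\big(\lambda_{\max}(M_V)\le t\big). \]
\end{lemma}
\begin{proof}
By adding a small independent GOE matrix and passing to the limit, we may assume that $M$ has a density. Fix a face $\mc F=\R^2\times\prod\mc F_I$, with span $L=\R^2\times\prod L_I$. Let $\mc N_I$ be the intersection of the polar cone of $\mc K_I$ with $L_I^\perp$. Let $\lambda$ be the top eigenvalue of the compression of $M$ to $L$. Almost surely it is simple, with unit eigenvectors $\pm u$. Put $y:=Mu-\lambda u\in L^\perp$. Almost surely $u_I\neq0$ whenever $L_I\ne\{0\}$, and $y_I\ne0$ whenever $L_I^\perp\ne\{0\}$.

Suppose the maximum over $\mc K$ is attained in the relative interior of $\mc F$. A local maximum of a Rayleigh quotient on $L$ is global, so the maximum is $\lambda$ and the maximizer is one of $\pm u$. For that sign, $u_I\in\mc F_I$, and first order optimality gives $y_I\in\mc N_I$, for all $I$.

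Now conjugate $M$ by independent uniform orthogonal maps of all the spaces $L_I$ and $L_I^\perp$. This preserves $\lambda$ and the law of $M$, and it makes the directions of the $u_I$ and $y_I$ independent and uniform. Hence the probability that the maximum is less than $t$ and is attained in the relative interior of $\mc F$ is at most
\[ 2\,\p(\lambda<t)\prod_I\gamma(\mc F_I)\gamma(\mc N_I), \]
where $\gamma$ is the standard Gaussian measure of $L_I$, respectively $L_I^\perp$. The law of $\lambda$ depends only on the dimensions of the $L_I$. Also $\sum_{\dim\mc F_I=k}\gamma(\mc F_I)\gamma(\mc N_I)=\p(V_I=k)$. Summing over faces completes the proof.
\end{proof}

Fix a finite zero-one matrix $(S_{IJ})$, whose rows and columns are indexed by disjoint sets. For each $n$, let $\mc K_I$ and $\mc K_J$ be nonzero polyhedral cones, and let $G_{IJ}$ be independent standard Gaussian matrices of the corresponding sizes. For $u\in\prod\mc K_I$ and $v\in\prod\mc K_J$, put
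\[ \mc G(u,v):=\ell^{-1/2}\sum_{I,J}S_{IJ}\,u_I^TG_{IJ}v_J . \]
Given numbers $d_I,d_J\ge0$ and nonnegative vectors $r,s$, put
\[ \mc E_S(r,s):=\sum_Ir_I\Big(d_I\sum_JS_{IJ}s_J^2\Big)^{1/2}+\sum_Js_J\Big(d_J\sum_IS_{IJ}r_I^2\Big)^{1/2}. \]
In the next lemma $u,v,r,s$ have Euclidean norm at most one.

\begin{lemma}\label{lem:cones}
\begin{enumerate}
\item Suppose $\limsup\delta(\mc K_I)/\ell\le d_I$ for all $I$, and likewise for $J$. Then $\mc G(u,v)\le\mc E_S\big((|u_I|),(|v_J|)\big)+o_P(1)$, uniformly in $u,v$.
\item Suppose $\mc K_{I_0}$ and $\mc K_{J_0}$ are rays, $d_{I_0}=d_{J_0}=0$, and for every other cone $\delta/\ell$ converges to the corresponding $d>0$. Let $\theta\ge0$ and $\eps>0$. For large $n$, with probability at least $1-e^{-\eps^2\ell/8}$,
\[ \max_{u,v}\big[\mc G(u,v)+\theta|u_{I_0}||v_{J_0}|\big]\ge\max_{r,s}\big[\mc E_S(r,s)+\theta r_{I_0}s_{J_0}\big]-\eps. \]
\end{enumerate}
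\end{lemma}
\begin{proof}
All the maxima below are $O(\ell^{-1/2})$-Lipschitz functions of the Gaussian entries, so they concentrate at their means.

(1) Fix $r,s$, and write $u_I=r_I\hat u_I$, $v_J=s_J\hat v_J$ with unit vectors $\hat u_I,\hat v_J$. For unit vectors, $|\hat u\otimes\hat v-\hat u'\otimes\hat v'|^2\le|\hat u-\hat u'|^2+|\hat v-\hat v'|^2$. By the Sudakov--Fernique inequality, the expected supremum of $\sqrt\ell\,\mc G$ is at most that of
\[ \sum_Ir_I\Big(\sum_JS_{IJ}s_J^2\Big)^{1/2}\langle g_I,\hat u_I\rangle+\sum_Js_J\Big(\sum_IS_{IJ}r_I^2\Big)^{1/2}\langle g_J,\hat v_J\rangle, \]
with independent standard Gaussian $g_I,g_J$. This is at most $\sqrt\ell\,(\mc E_S(r,s)+o(1))$. The same comparison gives $\sup|\hat u_I^TG_{IJ}\hat v_J|=O_P(\sqrt\ell)$. So the supremum of $\mc G$ is $O_P(1)$-Lipschitz in $(r,s)$, and a finite net gives uniformity.

(2) Call the two maxima $\Lambda$ and $\Lambda_\infty$. As $\Lambda$ is $\ell^{-1/2}$-Lipschitz, it suffices to show $\E\Lambda\ge\Lambda_\infty-o(1)$. Identify both rays with $[0,\infty)$. Delete the scalar $G_{I_0J_0}$, which changes $\E\Lambda$ by $O(\ell^{-1/2})$. Let $A$ be the matrix of the bilinear form $\mc G(u,v)+\theta u_{I_0}v_{J_0}$, and let $M:=\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$. Then $\Lambda$ is the maximum of the quadratic form of $M$ over the unit vectors in the product of all the cones.

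Let $\bar\Lambda\ge0$ be this maximum when the two rays are replaced by lines. It is the largest of four variables, one for each pair of signs. By the symmetry of the Gaussian entries, each of the four is stochastically dominated by $\Lambda$. Hence $\E\bar\Lambda\le\E\Lambda+O(\ell^{-1/2})$. By Lemma \ref{lem:faces}, it now suffices to show that $\lambda_{\max}(M_V)\ge\Lambda_\infty-o_P(1)$. We condition on $V$, noting that $V_I/\ell\to d_I$ and $V_J/\ell\to d_J$ in probability.

For a symmetric Gaussian matrix $B$ of size $d$, let $\mc S(W):=\E[(B-\E B)W(B-\E B)]$, and let $\Cov(B)$ be the covariance matrix of its entries. By \cite[Theorem 1.1]{BCSH} and Lehner's formula \cite{Lehner} (see \cite[(1.6)]{BCSH}),
\begin{multline*}
\Big|\E\lambda_{\max}(B)-\inf_{W>0}\lambda_{\max}\big(\E B+W^{-1}+\mc S(W)\big)\Big|\\ \le C\big(\|\Cov(B)\|\,\|\mc S(\mathrm{Id})\|\big)^{1/4}(\log d)^{3/4}.
\end{multline*}
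For $B=M_V$ the right side is $O(\ell^{-1/4}(\log\ell)^{3/4})$, so it remains to bound the infimum.

Take unit vectors $r,s$ attaining $\Lambda_\infty$. Let $\Pi$ be the block diagonal matrix equal to $\frac12(r_{I_0},s_{J_0})^T(r_{I_0},s_{J_0})$ on the two free coordinates, to $\frac{r_I^2}{2V_I}\mathrm{Id}$ on each other block $I$, and to $\frac{s_J^2}{2V_J}\mathrm{Id}$ on each other block $J$. It is positive semidefinite with trace one. Because $G_{I_0J_0}$ was deleted, $\mc S(\Pi)$ is diagonal. Its entries on block $I$ are $\frac1{2\ell}\sum_JS_{IJ}s_J^2$, and symmetrically on block $J$. Use $(W^{-1})_{ii}\ge1/W_{ii}$, and let $i$ run over all but the free coordinates. Then for every $W>0$,
\begin{align*}
\tr\,\Pi\big(\E B+W^{-1}+\mc S(W)\big)&\ge\theta r_{I_0}s_{J_0}+\sum_i\big(\Pi_{ii}/W_{ii}+\mc S(\Pi)_{ii}W_{ii}\big)\\
&\ge\theta r_{I_0}s_{J_0}+2\sum_i\sqrt{\Pi_{ii}\mc S(\Pi)_{ii}} .
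\end{align*}
The last expression converges to $\theta r_{I_0}s_{J_0}+\mc E_S(r,s)=\Lambda_\infty$.
\end{proof}

\subsection{Reduction to finitely many blocks}
Fix an integer $N\ge4$ and a \emph{shift} $h\in\{1,\ldots,N\}$. Put $c_i:=i\ell/N+h\sqrt\ell$ for $1\le i<N$, and $c_N:=\ell_0$. In $\mc X$, \emph{level} $0$ is the set $\{|x|\le c_1\}$, and level $i$ is $\{c_i+\sqrt\ell<|x|\le c_{i+1}\}$ for $1\le i<N$. The rest of $[-\ell_0,\ell_0]$ forms the \emph{gaps}. For large $n$, different shifts have disjoint gaps.

We regard level $0$ as a single \emph{central block}. Every other level consists of $2p$ intervals, which are the \emph{outer blocks}. Divide $\mc Y$ in the same way. For blocks $I\subseteq\mc X$ and $J\subseteq\mc Y$ at levels $i$ and $i'$, let
\[ S_{IJ}:=\ind(i+i'\le N-3). \]

Given a mesh $\eta$, let $\Sigma_I$ be the covariance matrix of the $\phi_x(X)$ with $x\in I\cap\eta\mathbb Z$. Let $\mc K_I$ be the image of the nonnegative orthant under $\Sigma_I^{1/2}$. For a weight $m$ with no mass in the gaps, let $m_I$ be its restriction to $I$, and let $\bar m_I$ be obtained by moving each atom to the nearest grid point in $I$ (in the same copy). Put $u_I:=\Sigma_I^{1/2}\bar m_I\in\mc K_I$. Define $v_J\in\mc K_J$ from $m'$ in the same way.

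\begin{lemma}\label{lem:blocks}
W.h.p.\ $\|Z\ind_D\|_*\le C\sqrt\ell$. For each $N$ and $h$, there are a mesh $\eta=\eta_n\to0$ with $\eta\ge1/\ell$, and a coupling of $Z$ with the matrices $G_{IJ}$, such that the following hold uniformly over weights with no mass in the gaps, with $C$ independent of $N$.
\begin{enumerate}
\item $|\ell^{-1/2}(Z\ind_D)(m,m')-\mc G(u,v)|\le(CN^{-1/2}+o_P(1))\|m\|\|m'\|$.
\item $|u_I|=(1+o(1))\sigma(m_I)$ and $|u|=(1+o(1))\sigma(m)$, and likewise for $v$.
\item $\delta(\mc K_I)/\ell\to1/(2N)$ for outer blocks, and $\limsup\delta(\mc K_I)/\ell\le C/N$ for the central block, and likewise for $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W$ be the Gaussian process on $\R$ with covariance $e^{-|x-x'|/2}$. Let $m$ range over the weights with $\|m\|\le1$ on an interval of length $L\ge1/2$, and let $\bar m$ be obtained by moving atoms by at most $\eta\le1$. By Cauchy--Schwarz over unit intervals, and the modulus of continuity of $W$,
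\begin{equation}\label{eq:width}
\E\sup\Big(\int W\,dm\Big)^2\le CL,\qquad\E\sup\Big(\int W\,d(m-\bar m)\Big)^2\le CL\eta\log\frac e\eta .
\end{equation}
Also $\Var(f_m-f_{\bar m})\le C\eta$, since moving atoms changes $e^{-|x-x'|/2}$ by a factor of at most $e^\eta$.

\emph{Triangles.} Work within one pair of copies. For any set $E$, the variance of $(Z\ind_E)(m,m')$ is at most $\|m\|^2\|m'\|^2$, so $\|Z\ind_E\|_*$ has subgaussian fluctuations of order one. By Chevet's inequality and \eqref{eq:width}, its mean is at most $C\sqrt L$ when $E$ is a square of side $L\ge1/2$.

Now let $E$ be a right triangle with axis-parallel legs of length $L\ge1$. Decompose it dyadically. Generation $i$ consists of $2^{i-1}$ squares of side $L2^{-i}$ with disjoint projections. We stop when the remaining triangles have legs at most $1$. By (N1),
\[ \E\|Z\ind_E\|_*\le C\sum_{i\le1+\log_2L}\big(\sqrt{L2^{-i}}+\sqrt i\big)+C\sqrt{\log 2L}\le C\sqrt L. \]
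This proves the first assertion. A pair of levels lies inside $D$ if $i+i'\le N-3$, and outside $D$ if $i+i'\ge N$. For each of the two remaining values of $i+i'$, in each quadrant of each pair of copies, the pieces have disjoint projections. Each piece is the intersection of a product set with a triangle with legs at most $2\ell/N$. So w.h.p., replacing $\ind_D$ by $S_{IJ}$ on each $I\times J$ costs at most $C\sqrt{\ell/N}$ in norm.

\emph{Rounding.} By Chevet's inequality and the bounds in the first paragraph, replacing $m_I,m'_J$ by $\bar m_I,\bar m'_J$ costs $o_P(\sqrt\ell)$, provided $\eta\to0$. By Lemma \ref{lem:var}(1), it changes standard deviations by a factor $1+o(1)$.

\emph{Decoupling.} Let $\Sigma$ be the covariance matrix of all the $\phi_x(X)$ with $x$ a grid point of some block, and let $\Sigma_0:=\bigoplus_I\Sigma_I$. Define $\Sigma',\Sigma_0'$ similarly for $Y$. Consider two points in different blocks. If they are in the same copy, they are at least $\sqrt\ell$ apart. If not, one of them has $|x|\ge\ell/N$. By Lemma \ref{lem:cov},
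\[ \|\Sigma-\Sigma_0\|\le\eps_n/\eta,\qquad\|\Sigma\|,\|\Sigma_0\|\le C/\eta, \]
and likewise for $Y$, where $\eps_n\to0$ does not depend on $\eta$. On the grid we can write $Z=\Sigma^{1/2}G\Sigma'^{1/2}$, with $G$ standard Gaussian and $\|G\|=O_P(\sqrt{\ell/\eta})$. Since $\|\Sigma^{1/2}-\Sigma_0^{1/2}\|\le\|\Sigma-\Sigma_0\|^{1/2}$,
\[ \|Z-\Sigma_0^{1/2}G\Sigma_0'^{1/2}\|=O_P\big(\sqrt{\ell\eps_n/\eta^3}\big). \]
Let $\eta\to0$ so slowly that $\eps_n/\eta^3\to0$. By \eqref{eq:super}, the Euclidean norm of the vector $\bar m$ is at most $\|\bar m\|$. This proves (1) and (2).

\emph{Dimensions.} The bound for the central block follows from \eqref{eq:width} and Lemma \ref{lem:var}(1). For finite $E\subset\R$, let $\delta(E)$ be the statistical dimension of the cone generated by $\{\phi_x:x\in E\}$. It is invariant under translation of $E$. Suppose $E$ has diameter $O(L)$, and each of its points is within $o(1)$ of $E'$. Then \eqref{eq:width} gives
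\[ \sqrt{\delta(E)}\le(1+o(1))\sqrt{\delta(E')}+o(\sqrt L). \]
The set $E_k:=\{F^{-1}(i/k):1\le i<k\}$ generates the cone of centered nondecreasing sequences of length $k$. So $\delta(E_k)=\sum_{i=2}^k1/i$, by the classical formula for the monotone cone (see \cite{ALMT}). If $k=\lfloor e^{L/2}\rfloor$, then $E_k\subset[-L/2,L/2]$. If $k=\lfloor Le^{L/2}\rfloor$, then every point of $[-L/2,L/2]$ is within $O(1/L)$ of $E_k$. Comparing in both directions, a grid of mesh $o(1)$ in an interval of length $L\to\infty$ has $\delta\sim L/2$. Outer blocks have $L\sim\ell/N$, which proves (3).
\end{proof}

\subsection{The limiting variational problem}
As $N\to\infty$, the vectors $(r_I^2)$ and $(s_J^2)$ become measures $\mu,\nu$ on $[0,1]$, and $\mc E_S$ becomes
\[ \mc E(\mu,\nu):=\int_0^1\sqrt{p\,\mu'(a)\,\nu[0,1-a]}\,da+\int_0^1\sqrt{q\,\nu'(b)\,\mu[0,1-b]}\,db . \]
Here $\mu',\nu'$ are the densities of the absolutely continuous parts. Fix $0<t\le t_*$, and let $z:=\kappa(t)^{-1/2}$. Define positive smooth functions on $[0,1]$ by
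\[ \alpha(a):=z\exp\Big(-q\int_a^1\frac1{w_t}\Big),\qquad\beta(1-a):=z\exp\Big(-p\int_0^a\frac1{w_t}\Big). \]
By \eqref{eq:w0}, \eqref{eq:wint} and the substitution used there,
\begin{equation}\label{eq:prod}
\alpha(a)\beta(1-a)=w_t(a),\qquad\alpha(0)\beta(0)=e^{-(p+q)t}/\kappa(t).
\end{equation}
Consequently $\alpha'(a)=q/\beta(1-a)$ and $\beta'(b)=p/\alpha(1-b)$. As $\alpha(1)=\beta(1)=z$, we obtain
\begin{equation}\label{eq:dyson}
\alpha(a)+q\int_0^{1-a}\frac1\beta=z,\qquad\beta(b)+p\int_0^{1-b}\frac1\alpha=z .
\end{equation}
These identities will give the upper bound. The next lemma will give the lower bound.

\begin{lemma}\label{lem:opt}
Let $\theta\ge0$, and suppose that one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $0<a_0<1$, $b_0=1-a_0$, and $\theta^2=w_t(a_0)$.
\item $a_0=b_0=0$, and either $t=t_*$ or $\theta^2=\alpha(0)\beta(0)$.
\end{enumerate}
Then there are probability measures $\mu,\nu$, each consisting of a bounded piecewise continuous density and a possible atom at $a_0$, respectively $b_0$, such that
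\[ \mc E(\mu,\nu)+\theta\sqrt{\mu\{a_0\}\nu\{b_0\}}\ge z. \]
\end{lemma}
\begin{proof}
Write $\varrho=\varrho(t)\ge0$. In case (i), let
\[ \chi(a):=\frac{pa}{p+\varrho}\quad(a<a_0),\qquad \chi(a):=1-\frac{q(1-a)}{q+\varrho}\quad(a>a_0), \]
which has a nonnegative jump at $a_0$. In case (ii), let $\chi(a):=(a+c)/(1+2c)$ with $c:=\varrho/(p+q)$. In both cases $w_t\chi'=q\chi+p(1-\chi)$ away from the jump. Define $\mu,\nu$ by requiring, at continuity points of $\chi$,
\[ \mu[0,a]=\frac{\chi(a)}{\alpha(a)},\qquad\nu[0,1-a]=\frac{1-\chi(a)}{\beta(1-a)} . \]
Differentiating and using \eqref{eq:prod}, we find
\[ \mu'(a)=\frac{p\,\nu[0,1-a]}{\alpha(a)^2},\qquad\nu'(b)=\frac{q\,\mu[0,1-b]}{\beta(b)^2}. \]
Also $\alpha(a_0)\mu\{a_0\}=\beta(b_0)\nu\{b_0\}\ge0$, and both atoms vanish if $t=t_*$. So $\mu,\nu$ are nonzero positive measures, and
\begin{align*}
2\sqrt{p\,\mu'(a)\,\nu[0,1-a]}&=\alpha(a)\mu'(a)+p\,\nu[0,1-a]/\alpha(a),\\
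2\sqrt{q\,\nu'(b)\,\mu[0,1-b]}&=\beta(b)\nu'(b)+q\,\mu[0,1-b]/\beta(b),\\
2\theta\sqrt{\mu\{a_0\}\nu\{b_0\}}&=\alpha(a_0)\mu\{a_0\}+\beta(b_0)\nu\{b_0\}.
\end{align*}
Integrate the first two lines and add the third. By Fubini's theorem and \eqref{eq:dyson},
\[ \mc E(\mu,\nu)+\theta\sqrt{\mu\{a_0\}\nu\{b_0\}}=\frac z2\big(\mu[0,1]+\nu[0,1]\big)\ge z\sqrt{\mu[0,1]\,\nu[0,1]} . \]
The left side is homogeneous of degree $1/2$ in each measure, so we may normalize.
\end{proof}

\subsection{Completing the proof}
For later use we allow a deterministic signal. Let $H$ be a fixed kernel with
\begin{equation}\label{eq:H}
\|H\|_*<\infty,\qquad\lim_{M\to\infty}\|H\ind_{\{|x|\vee|y|>M\}}\|_*=0 .
\end{equation}
Let $\tau:=\sup\{H(m,m'):\sigma(m),\sigma(m')\le1\}$, and let
\begin{equation}\label{eq:ttau}
t(\tau):=\max\big\{t\le t_*:\ \tau^2\le e^{-(p+q)t}/\kappa(t)\big\}.
\end{equation}
Note that $t(0)=t_*$.

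\begin{lemma}\label{lem:value}
Fix $K>1$ and let $B_n:=\ell^{-1/2}Z\ind_D+\Theta_n+H$. Let $b_n$ be the supremum of $B_n(m,m')$ over weights on $[-\ell_0,\ell_0]$ with $\sigma(m),\sigma(m')\le1$. Then, for any coupling of $Z$ with the sample,
\[ b_n-\kappa(\min(T_n,t(\tau)))^{-1/2}\topr0 . \]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:poisson} and Skorokhod's representation, we may assume that the spikes converge a.s.\ to a finite configuration. Its locations $a$ are distinct and irrational, and its values $\zeta$ lie in $(0,K)$. We will use countably many instances of Lemmas \ref{lem:cones} and \ref{lem:blocks}, none of which depends on the spikes. By passing to subsequences, we may assume that their conclusions hold a.s.\ for large $n$, with $o(1)$ in place of $o_P(1)$. We then argue for a fixed outcome. Implied constants may depend on the outcome, but not on $N$.

The numbers $\min(T_n,t(\tau))$ converge to the largest $t\le t(\tau)$ such that $\theta^2\le w_t(a)$ for all positive limiting spikes. Let $z,\alpha,\beta$ correspond to this $t$. We must show that $b_n\to z$. A spike has $|X_i^j|/\ell\to a$ and $|Y_i^k|/\ell\to1-a$. So for large $N$, and then large $n$, the triangle in \eqref{eq:spike} lies in a product of two outer blocks, for every shift. On each axis, different spikes occupy different levels.

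\emph{Upper bound.} Take $m,m'$ as in the definition of $b_n$. By \eqref{eq:super} and Lemma \ref{lem:var}(1), there is a shift for which the parts of $m$ and $m'$ in the gaps have norm $O(N^{-1/2})$. Since $\|B_n\|_*=O(1)$, deleting these parts and renormalizing costs $O(N^{-1/2})$. Put $r_I:=|u_I|$ and $s_J:=|v_J|$, and let $r_0,s_0$ refer to the central blocks.

Negative spikes contribute at most $0$. For $x_0$ in an outer block $I$, Cauchy--Schwarz gives $\int e^{-|x-x_0|/2}dm_I=\E\phi_{x_0}f_{m_I}\le\sigma(m_I)$. So by \eqref{eq:spike}, a positive spike in $I\times J$ contributes at most $\theta r_Is_J+o(1)$. By \eqref{eq:H}, $H$ contributes at most $\tau r_0s_0+o(1)$. Lemmas \ref{lem:blocks} and \ref{lem:cones}(1) now give
\[ B_n(m,m')\le\mc E_S(r,s)+\tau r_0s_0+\sum_{\text{positive spikes}}\theta r_Is_J+O(N^{-1/2})+o(1), \]
where $d=1/(2N)$ for outer blocks and $d=C/N$ for central ones.

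Call a block \emph{marked} if it is central or contains a positive spike. In $\mc E_S$, the terms of the outer sums indexed by marked blocks total $O(N^{-1/2})$. For an unmarked block $I$ at level $i$, use
\[ 2r_I\Big(d_I\sum_JS_{IJ}s_J^2\Big)^{1/2}\le\alpha(i/N)\,r_I^2+\frac{d_I}{\alpha(i/N)}\sum_JS_{IJ}s_J^2, \]
and do the same with $\beta$ for unmarked $J$. By \eqref{eq:prod} and the choice of $t$,
\[ 2\theta r_Is_J\le\alpha(a)r_I^2+\beta(1-a)s_J^2,\qquad2\tau r_0s_0\le\alpha(0)r_0^2+\beta(0)s_0^2 . \]
Add these bounds. For any block $I$ at level $i$, the coefficient of $r_I^2$ is at most
\[ \alpha(i/N)+\frac qN\sum_{1\le i'\le N-3-i}\frac1{\beta(i'/N)}+O(1/N)\le z+O(1/N), \]
by \eqref{eq:dyson}. The same holds for $s_J^2$. Since $|r|,|s|\le1+o(1)$, we get $\limsup b_n\le z+O(N^{-1/2})$. Now let $N\to\infty$.

\emph{Lower bound.} By the maximality of $t$, either some positive limiting spike has $\theta^2=w_t(a_0)$, or $t=t(\tau)$. In the latter case set $\theta:=\tau$ and $a_0=b_0:=0$. These are the two cases of Lemma \ref{lem:opt}. Let $\mu,\nu$ be the measures it provides.

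Fix $\eps>0$ and use the shift $h=1$. On each axis, discard level $0$ and every level containing a spike of either sign. Then restore one ray on each axis, as follows.
\begin{enumerate}[label=(\roman*)]
\item In the first case, use the unit masses at grid points $x_0,y_0$ within $2\eta$ of the coordinates of the spike and strictly closer to the origin. By \eqref{eq:spike}, $\Theta_n(x_0,y_0)\to\theta$.
\item In the second case, use fixed weights $m_0,m_0'$ with $\sigma(m_0)=\sigma(m_0')=1$ and $H(m_0,m_0')\ge\tau-\eps$. For large $n$ they lie in the central blocks.
\end{enumerate}
Let $I_0,J_0$ be the blocks containing the rays. Consider weights of bounded norm which consist of an element of the ray and arbitrary weights on the retained levels. For these,
\[ (\Theta_n+H)(m,m')\ge(\theta-\eps)|u_{I_0}||v_{J_0}|-o(1). \]

We apply Lemma \ref{lem:cones}(2) to these cones. The choices just made depend on the spikes, so we check that the lemma applies to all of them at once. There are boundedly many choices of the discarded levels and of $I_0,J_0$. Given these, the law of the maximum does not depend on the rays, and there are $O(\ell^4)$ pairs $(x_0,y_0)$, which is harmless against the failure probability $e^{-\eps^2\ell/8}$. Finally, both sides of the inequality are $1$-Lipschitz in $\theta$, so rational $\theta$ suffice. Together with Lemma \ref{lem:blocks}, we obtain
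\[ \liminf_nb_n\ge\max_{r,s}\big[\mc E_S(r,s)+\theta r_{I_0}s_{J_0}\big]-O(N^{-1/2})-2\eps . \]
Take $r_{I_0}^2:=\mu\{a_0\}$, and $r_I^2:=\frac1{2p}\mu[\frac iN,\frac{i+1}N)$ for each block at a retained level $i$. Define $s$ from $\nu$ in the same way, with $q$ in place of $p$. The number of discarded levels does not depend on $N$, so $\mc E_S(r,s)\to\mc E(\mu,\nu)$ as $N\to\infty$, by bounded convergence. Lemma \ref{lem:opt} gives $\liminf b_n\ge z-2\eps$, and $\eps$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
By \eqref{eq:center}, with $H=0$ we have
\begin{equation}\label{eq:key}
\big\|\big(\sqrt{n/\ell}\,\Gamma_n-\ell^{-1/2}Z_n-H\big)\ind_{[-\ell_1,\ell_1]^2}\big\|_*\topr0 .
\end{equation}
W.h.p., admissible weights are supported in $[-\ell_1,\ell_1]$, and by Lemma \ref{lem:poisson}, $\Theta_n$ is supported in $[-\ell_0,\ell_0]^2$. So by Lemma \ref{lem:approx} and \eqref{eq:H}, uniformly over weights on $[-\ell_1,\ell_1]$,
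\[ \big|\sqrt{n/\ell}\,\Gamma_n(m,m')-B_n(m^\circ,m'^\circ)\big|\le(\Delta_n+o_P(1))\|m\|\|m'\| . \]
Insert this in \eqref{eq:sup}. Use Lemma \ref{lem:var}(3) for the upper bound and Lemma \ref{lem:var}(1)--(2) for the lower bound. Since $b_n=O_P(1)$, we get
\[ \big|\sqrt{n/\ell}\,\Rh-b_n\big|\le O_P(1)\Delta_n+o_P(1), \]
where the $O_P(1)$ factor does not depend on $K$. Apply Lemma \ref{lem:value}, and then let $K\to\infty$.
\end{proof}

\section{Local power calculations}

The relevant alternatives are at distance $\sqrt{\log n/n}$ from independence. They are not contiguous to the null, so we use a coupling in place of Le Cam's third lemma. We make the following assumptions.
\begin{enumerate}[label=\Roman*]
\item $P_X$ and $P_Y$ are fixed laws with Property T. The $n$th sample is drawn from a law with these marginals, whose density with respect to $P_X\otimes P_Y$ is $1+\sqrt{\ell/n}\,h_n$.
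\item $h_n\to h_\infty$ in $L^\gamma(P_X\otimes P_Y)$ for some $\gamma>2$.
\end{enumerate}
Let $\E_0$ denote expectation under $P_X\otimes P_Y$, and put $H(x,y):=\E_0[h_\infty\phi_x\phi_y]$. The corresponding $\tau$ is the limit of $\sqrt{n/\ell}\,\Rm$. For example, the assumptions hold for a bivariate normal law with correlation $\tau\sqrt{\ell/n}$.

\begin{theorem}\label{thm:local}
Assume I and II. With $T_0$ as in Theorem \ref{thm:null} and $t(\tau)$ as in \eqref{eq:ttau},
\[ \frac{n\Rh^2}{\log n}\tod\frac1{\kappa(\min(T_0,t(\tau)))} . \]
\end{theorem}
\begin{proof}
We first check \eqref{eq:H}. By Cauchy--Schwarz, $\|H\|_*\le\sqrt{pq}\,\|h_\infty\|_2$. By linearity and density, it then suffices to treat a product $A(X)B(Y)$ of square integrable functions. Let $\|m\|\le1$, with $m$ supported in $\{|x|>M\}$. On the event $|X^j|\le M$ we have $|f_{m_j}|\le\int e^{-|x|/2}dm_j\le Ce^{-M/2}$. Thus
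\[ |\E Af_{m_j}|\le Ce^{-M/2}\|A\|_2+\|A\ind(|X^j|>M)\|_2\to0 . \]
The same holds for $B$, which gives \eqref{eq:H}.

Couple each observation maximally with an observation $(X_i^0,Y_i^0)$ from $P_X\otimes P_Y$, independently over $i$. Let $Z_n$ and $T_n$ be computed from this null sample, and let $Z_n'$ be the analogue of $Z_n$ for the actual sample. Then $\E(Z_n'-Z_n)=\sqrt\ell\,H_n$, where $H_n:=\E_0[h_n\phi_x\phi_y]$ satisfies $\|H_n-H\|_*\to0$.

On a cell $Q\times Q'$, the centered difference $Z_n'-Z_n-\sqrt\ell\,H_n$ is an empirical process with envelope
\[ \Psi=\big(\Phi_Q(X)\Phi_{Q'}(Y)+\Phi_Q(X^0)\Phi_{Q'}(Y^0)\big)\ind\big((X,Y)\ne(X^0,Y^0)\big). \]
Let $r:=2(1-1/\gamma)\in(1,2]$. By H\"older's inequality and \eqref{eq:env},
\[ \E\Psi^r\le C\sqrt{\ell/n}\;\E_0\big[|h_n|(\Phi_Q\Phi_{Q'})^r\big]\le C\sqrt{\ell/n}\,\|h_n\|_\gamma . \]
By \eqref{eq:max1}, the supremum over the cell has $r$th moment $O(\sqrt\ell\,n^{1/\gamma-1/2})$. There are $O(\ell^2)$ cells in $[-\ell_1,\ell_1]^2$, so the centered difference has norm $o_P(1)$ there. With \eqref{eq:center}, this shows that \eqref{eq:key} holds for the actual sample and the present $H$.

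Lemma \ref{lem:var} concerns only the marginal samples, whose laws are unchanged. So the proof of Proposition \ref{prop:main} applies from \eqref{eq:key} onwards, and gives
\[ \sqrt{n/\ell}\,\Rh-\kappa(\min(T_n,t(\tau)))^{-1/2}\topr0 . \]
Since $T_n$ converges in law to $\min(T_0,t_*)$, the theorem follows.
\end{proof}

\begin{remark}
Fix $0<t_0<t_*$. The test which rejects independence when $n\Rh^2/\log n>1/\kappa(t_0)$ has asymptotic level $1-e^{-2pqt_0}$. Its power tends to this level if $t(\tau)>t_0$, and to one if $t(\tau)<t_0$. For $p=q=1$ and level $0.05$, the critical value is approximately $40.0$, and the power jumps at $\tau^2\approx38.0$. For $\tau^2\le1/e$, the whole limit law is the same as under independence.

We have not obtained a rate of convergence, and since the effective dimension is only $\log n$ we expect it to be slow. For $p=q=1$ the statistic is distribution free under independence, so finite sample critical values can also be found by simulation.
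\end{remark}

\end{document}
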